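# A short proof of Zaslavski's existence theorem for infinite horizon optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that, on a compact state space with a closed transition set and controllability in a fixed number of steps, one program is asymptotically optimal for all long horizons if the rewards are bounded, upper semicontinuous and tend uniformly to zero. We derive this theorem from one exact inequality and the finite intersection property. The proof also gives an explicit error bound with the best possible constant.

**AMS Subject Classification:** 49J99.

**Keywords:** Finite intersection property, infinite horizon, overtaking optimal program.

## 1 Introduction and the main result

When the rewards of a control problem are not summable, infinite programs have to be compared through their partial sums. Zaslavski [4] proved an existence theorem of this kind without concavity assumptions and applied it to forest management, the subject of his later monograph [5]. A counterpart for the Robinson–Solow–Srinivasan model is due to Khan and Zaslavski [1]. Earlier, Schochetman and Smith [2, 3] combined compactness with reachability conditions to obtain efficient and average optimal solutions. Our purpose is to simplify the proof of the main theorem of [4].

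Fix a compact metric space $\Delta$, a nonempty closed set $\Omega\subset\Delta\times\Delta$, and bounded upper semicontinuous functions $w_t:\Omega\to\mathbb R$, $t=0,1,\dots$. By a *program* we mean a finite or infinite sequence $x=(x_0,x_1,\dots)$ whose consecutive pairs lie in $\Omega$. For $T\ge1$ and $y\in\Delta$ write

$$S_T(x)=\sum_{t=0}^{T-1}w_t(x_t,x_{t+1}),$$

$$U(y,T)=\sup\{S_T(z):\ (z_0,\dots,z_T)\text{ is a program and }z_0=y\}.$$

The hypotheses are those of [4].

**(A1)** $\sup_\Omega|w_t|\to0$ as $t\to\infty$.

**(A2)** There is an integer $L\ge1$ such that any $a,b\in\Delta$ are joined by a program $(x_0,\dots,x_L)$ with $x_0=a$ and $x_L=b$.

Put $\operatorname{osc}w_t=\sup_\Omega w_t-\inf_\Omega w_t$.

**Theorem 1.1.** *Assume (A2). Every $y\in\Delta$ is the initial state of an infinite program $x^{(y)}$ such that*

$$0\le U(y,T)-S_T(x^{(y)})\le\sum_{t=T}^{T+L-1}\operatorname{osc}w_t\qquad\text{for all }T\ge1.\tag{1.1}$$

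*If (A1) also holds, then for every $\varepsilon>0$ there is a natural number $\tau$ such that*

$$|S_T(x^{(y)})-U(y,T)|\le\varepsilon\qquad\text{for all }y\in\Delta\text{ and all }T\ge\tau.$$

The second assertion is [4, Theorem 1.2], including the uniformity in $y$. Since $S_T(z)\le U(y,T)$ whenever $z_0=y$, it implies overtaking optimality [4, Corollary 1.3].

**Corollary 1.2.** *Under (A1) and (A2), every infinite program $z$ with $z_0=y$ satisfies*

$$\limsup_{T\to\infty}\,[S_T(z)-S_T(x^{(y)})]\le0.$$

The simplest earlier proof known to us is that of [4]. It selects an optimal program for every horizon and proves an $\varepsilon$–$\tau$ estimate comparing the programs for two horizons. It then extracts a diagonal subsequence and passes to the limit in the estimate.

We instead make the rewards nonnegative and look for a program that is *never more than $L$ steps late*: by time $T+L$ it has earned as much as any program can earn by time $T$. This is a closed condition with no error term, and it is checked by the single line (2.2) below. The $\varepsilon$–$\tau$ estimate, the diagonal subsequence and the passage to the limit are no longer needed, and (A1) plays no part in the construction.

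Two ingredients are borrowed. Joining one program to the tail of an optimal one is the device of [4, Lemma 2.1], and similar uses of reachability occur in [2, 3]. Obtaining an infinite horizon solution by intersecting compact sets is classical; compare again [2, 3]. Our contribution is the reduction to the delayed inequality (2.1), together with the resulting bound (1.1).

**Example.** For no $L$ can the right-hand side of (1.1) be multiplied by a constant smaller than $1$. Take

$$\Delta=\{0,1\}^L,\qquad \Omega=\{(a,b):\ b^i=a^{i+1}\text{ for }1\le i<L\},$$

and fix $T\ge L$ and $0<c<L$. Let $w_{T-1}(a,b)=c$ when $b=(0,\dots,0)$, let $w_t(a,b)=a^1$ for $T\le t<T+L$, and let all other rewards vanish. Then (A1) and (A2) hold, and $U(y,T)=c$.

The total reward of a program $x$ is $c$ if $x_T=(0,\dots,0)$, and otherwise it is the number of ones in $x_T$. So $U(y,n)-S_n(x)\to0$ forces $x_T=(1,\dots,1)$, and then $U(y,T)-S_T(x)=c$. The right-hand side of (1.1) equals $L$, and $c$ can be arbitrarily close to $L$.

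Sections 2 and 3 contain the entire proof of Theorem 1.1. Section 4 gives a short verification of (A2) for the forest model.

## 2 An auxiliary result

**Lemma 2.1.** *Assume (A2), and let $w_t\ge0$ for all $t$. For every $y\in\Delta$ there is an infinite program $x$ with $x_0=y$ and*

$$S_{T+L}(x)\ge U(y,T)\qquad\text{for all }T\ge1.\tag{2.1}$$

*Proof.* The set $X$ of infinite programs starting at $y$ is nonempty by (A2). It is closed in the product $\Delta\times\Delta\times\cdots$, hence compact. Each $S_n$ is upper semicontinuous on $X$, so each inequality in (2.1) defines a closed subset of $X$. By the finite intersection property, it suffices to satisfy (2.1) for $T=1,\dots,n$, with $n$ arbitrary.

Let $x$ maximize $S_{n+L}$ on $X$, and let $T\le n$. By (A2), any program $(z_0,\dots,z_T)$ with $z_0=y$ extends to some $z\in X$ with $z_t=x_t$ for all $t\ge T+L$. Then

$$S_T(z)\le S_{T+L}(z)\le S_{T+L}(x).\tag{2.2}$$

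The first inequality holds because $w_t\ge0$. The second is $S_{n+L}(z)\le S_{n+L}(x)$ with the common terms $t\ge T+L$ cancelled. Taking the supremum over $(z_0,\dots,z_T)$ gives $U(y,T)\le S_{T+L}(x)$. $\square$

## 3 Proof of Theorem 1.1

Subtracting a constant from $w_t$ changes neither $U(y,T)-S_T(x)$ nor $\operatorname{osc}w_t$. To prove (1.1) we may therefore assume that $\inf_\Omega w_t=0$ for all $t$, so that $0\le w_t\le\operatorname{osc}w_t$. The program $x=x^{(y)}$ of Lemma 2.1 then satisfies

$$0\le U(y,T)-S_T(x)\le S_{T+L}(x)-S_T(x)\le\sum_{t=T}^{T+L-1}\operatorname{osc}w_t .$$

The last sum does not depend on $y$, and under (A1) it tends to $0$ as $T\to\infty$. $\square$

## 4 The forest management problem

In the model of [4, Section 4], a forest of area $A>0$ contains $k$ species with maturity ages $n_1,\dots,n_k\ge1$. A state is a nonnegative vector

$$x=(x_i^j),\qquad 1\le i\le k,\quad 1\le j\le n_i+1,$$

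whose coordinate sum $|x|$ equals $A$. Here $x_i^j$ is the area under trees of species $i$ and age $j$, and the index $j=n_i+1$ collects the over-mature trees. The states form a compact set $\Delta$. The closed set $\Omega$ consists of the pairs $(x,y)\in\Delta\times\Delta$ such that, for every $i$,

$$y_i^{j+1}=x_i^j\quad(1\le j<n_i),\qquad u_i(x,y):=x_i^{n_i}+x_i^{n_i+1}-y_i^{n_i+1}\ge0.\tag{4.1}$$

The harvest $u=(u_1,\dots,u_k)$ maps $\Omega$ continuously into $\Delta_0=\{h\in\mathbb R_+^k:\sum_i h_i\le A\}$.

Property (A2) for this model is credited in [4] to T. Mitra and is proved there by induction. We follow the same plan, which is to let the forest mature and then replant it on schedule, but give the program by a formula. Let $m=\max_i n_i$.

**Proposition 4.1.** *The forest model satisfies (A2) with $L=2m+1$.*

*Proof.* From any state, $m$ steps without harvesting or planting lead to a state $a$ with $a_i^j=0$ for all $j\le n_i$. Let $y$ be the target state, and set $y_i^j=0$ for $j>n_i+1$. For $r=0,\dots,m+1$ define

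$$z_i^j(r)=y_i^{j+r}\quad(1\le j\le n_i+1),\qquad \lambda_r=1-\frac{|z(r)|}{A},\qquad p(r)=z(r)+\lambda_r a.$$

Then $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{m+1}=1$, each $p(r)$ lies in $\Delta$, $p(m+1)=a$ and $p(0)=y$. For $1\le r\le m+1$ and every $i$,

$$p_i^{j+1}(r-1)=y_i^{j+r}=p_i^j(r)\qquad(1\le j<n_i),$$

$$u_i(p(r),p(r-1))=(\lambda_r-\lambda_{r-1})\,a_i^{n_i+1}\ge0.$$

By (4.1), the sequence $p(m+1),p(m),\dots,p(0)$ is a program leading from $a$ to $y$ in $m+1$ steps. $\square$

Theorem 1.1 now gives a quantitative form of [4, Theorem 4.2].

**Theorem 4.2.** *In the forest model let $w_t=v_t\circ u$, where the benefits $v_t:\Delta_0\to\mathbb R$ are bounded and upper semicontinuous. Every $y\in\Delta$ is the initial state of a program $x^{(y)}$ satisfying (1.1) with $L=2m+1$. If $\sup_{\Delta_0}|v_t|\to0$, then $U(y,T)-S_T(x^{(y)})\to0$ uniformly in $y$, and each $x^{(y)}$ is overtaking optimal.*
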